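# A Complexity Dichotomy for Stationarity Concepts of Linear Programs with Complementarity or Vanishing Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Methods for mathematical programs with complementarity or vanishing constraints (MPECs or MPVCs) are usually ranked by the stationarity concept that their limit points satisfy. We determine what these concepts cost when the data are linear, the ordinary constraints define a polytope, and a feasible point is given. We treat every concept between M-stationarity and weak stationarity that confines the multipliers of each biactive pair to a fixed closed set. If this set contains a whole open quadrant of multipliers with opposite signs, then $l+1$ linear programs suffice, where $l$ is the number of pairs. In all other cases, including C- and T-stationarity, the problem is PLS-complete, even under the tailored linear independence constraint qualification. For polytopes given by a separation oracle, these cases have worst-case complexity $2^l$ for deterministic and $2^{l/2}$ for randomized methods, up to polynomial factors. The oracle lower bounds persist for one smooth convex constraint and an exponentially small tolerance. They also hold for approximating a KKT point of a single subproblem of the local regularization method, if parameter and distance are exponentially small.

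**Key Words:** Complementarity constraints, Vanishing constraints, Stationarity concepts, Local regularization, Oracle complexity, Polynomial local search.

## 1 Introduction

This paper is concerned with the *mathematical program with equilibrium (or complementarity) constraints* (MPEC)

$$\begin{array}{ll}\min & f(z)\\ \text{s.t.} & g_r(z)\le 0\quad \forall r=1,\dots,m,\\ & G_i(z)\ge0,\ H_i(z)\ge0,\ G_i(z)H_i(z)=0\quad\forall i=1,\dots,l,\end{array}\tag{1}$$

and with the *mathematical program with vanishing constraints* (MPVC) from [2],

$$\begin{array}{ll}\min & f(z)\\ \text{s.t.} & g_r(z)\le 0\quad \forall r=1,\dots,m,\\ & H_i(z)\ge0,\ G_i(z)H_i(z)\le0\quad\forall i=1,\dots,l.\end{array}\tag{2}$$

All functions are continuously differentiable on $\mathbb R^n$. Both feasible sets are unions of $2^l$ branches. Most numerical methods avoid an enumeration of these branches and aim at a stationary point instead.

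There are several notions of stationarity, see [21, 8], and much effort has gone into reaching the stronger ones. The global regularization of Scholtes [22] and the local regularization of Steffensen and Ulbrich [24] lead to C-stationary points. Hoheisel, Kanzow, and Schwartz [12] prove this for the local method under MPEC-CPLD, a condition that all linear constraints satisfy. They also carry the method over to MPVCs, where its limits are weakly stationary and in fact T-stationary, cf. [13, Theorem 3.5]. A later scheme [18] reaches M-stationarity. With inexact solves, several of these guarantees drop to weak stationarity [19, 13].

These theorems take KKT points of the subproblems as given. They leave open which concepts can be reached at a cost below that of enumeration. Our aim is to answer this question for linear data. We assume that the ordinary constraints define a polytope and that a feasible point is known, since feasibility alone is NP-hard [6].

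Let $K\subseteq\mathbb R^2$ be the set of multiplier pairs that a concept admits when $G_i=H_i=0$. We allow every closed set $K$ between those of M-stationarity and weak stationarity. Our main result, Theorem 4.7, shows that only two cases occur.

- If $K$ contains one of the two open quadrants with opposite signs, then $l+1$ linear programs suffice.
- Otherwise, the problem is complete for the class PLS of polynomial local search problems. If the polytope is given by a separation oracle, then $2^l$ calls are necessary and sufficient for deterministic methods, and $2^{l/2}$ for randomized ones, up to polynomial factors.

The oracle bounds need no unproven hypothesis. In that model, a deterministic method pays essentially as much for a C-stationary point as for a global solution. This is so even if the global solution is the only C-stationary point and at most one pair is ever biactive. Passing from C- to M-stationarity, on the other hand, costs at most a polynomial factor. The theorem also separates two concepts that are regarded as analogues in [12]: weak stationarity for MPVCs is easy, while C-stationarity for MPECs is hard.

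The closest complexity results known to us concern nonconvex objective functions. They include query bounds for stationary points [25, 14, 7], CLS-completeness of KKT points on a box [9], and PLS-completeness in the unconstrained case [14]. In our setting the black box is convex, and all nonconvexity lies in $l$ explicitly known pairs. Methods that reach stationary points through convex subproblems are studied, for example, in [5, 16, 15]. We are not aware of published lower bounds that match enumeration, or of a classification of the concepts. Our proof uses the classical bounds for local search on the hypercube [20, 3, 1]. Its main new ingredient is a polytope for which every unwanted weakly stationary point has a biactive pair with *prescribed* multipliers.

Section 2 contains the definitions and the tools from the literature. The upper bounds are derived in Section 3, and the lower bounds and the main theorem in Section 4. Section 5 treats smooth convex data and the local regularization method. Section 6 discusses the scope of the results.

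Throughout, $\|\cdot\|$ is the maximum norm. For $v\in\{0,1\}^l$, we write $v\oplus i$ for the neighbour of $v$ with flipped $i$th bit. For $\varepsilon\ge0$, we put $[a]_\varepsilon:=0$ if $|a|\le\varepsilon$ and $[a]_\varepsilon:=a$ otherwise.

## 2 Preliminaries

### 2.1 Stationarity Concepts

We treat both problem classes together and write their special constraints as $(G_i(z),H_i(z))\in D$ with $D\subseteq\mathbb R^2$. For $y\in D\setminus\{0\}$, the set $K(y)$ of admissible multipliers $(\gamma,\nu)$ depends only on the signs of $y$:

| signs of $y$ | $(+,0)$ | $(0,+)$ | $(-,0)$ | $(-,+)$ |
|---|---|---|---|---|
| MPEC | $\{0\}\times\mathbb R$ | $\mathbb R\times\{0\}$ | not in $D$ | not in $D$ |
| MPVC | $\{0\}\times\mathbb R$ | $\mathbb R_-\times\{0\}$ | $\{0\}\times\mathbb R_+$ | $\{(0,0)\}$ |

The concepts differ at $y=0$, where the pair is called *biactive*. Let $K_W:=\mathbb R^2$ for MPECs and $K_W:=\mathbb R_-\times\mathbb R$ for MPVCs, and put

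$$K_C:=\{(\gamma,\nu)\in K_W\mid \gamma\nu\ge0\},\qquad K_M:=\{(\gamma,\nu)\in K_W\mid \gamma\nu=0\text{ or }\gamma,\nu>0\}.$$

**Definition 2.1** *A* concept *is a closed set $K$ with $K_M\subseteq K\subseteq K_W$, and we put $K(0):=K$. Let $\varepsilon\ge0$. A point $z$ is* $(K,\varepsilon)$-stationary *if*

$$g_r(z)\le\varepsilon\quad\forall r,\qquad y_i:=\big([G_i(z)]_\varepsilon,[H_i(z)]_\varepsilon\big)\in D\quad\forall i,$$

*and there are $(\gamma_i,\nu_i)\in K(y_i)$ and $\lambda\ge0$, with $\lambda_r=0$ whenever $g_r(z)<-\varepsilon$, such that*

$$\Big\|\nabla f(z)+\sum_r\lambda_r\nabla g_r(z)-\sum_i\big(\gamma_i\nabla G_i(z)+\nu_i\nabla H_i(z)\big)\Big\|\le\varepsilon.\tag{3}$$

*For $\varepsilon=0$, we call $z$* $K$-stationary.

The sets $K_W$ and $K_M$ give weak and M-stationarity. The set $K_C$ gives C-stationarity for MPECs and T-stationarity for MPVCs. The MPVC multipliers of [12] are $\eta^G=-\gamma$ and $\eta^H=\nu$.

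Write $y'\preceq y$ if each entry of $y'$ is zero or has the same sign as the corresponding entry of $y$. The table and the inclusion $K_M\subseteq K$ show that, for $y\in D$,

$$(\gamma,\nu)\in K(y)\ \Longrightarrow\ \gamma y_1=\nu y_2=0,\tag{4}$$

$$y'\preceq y\ \Longrightarrow\ y'\in D\ \text{ and }\ K(y)\subseteq K(y').\tag{5}$$

In particular, $(K,\varepsilon)$-stationarity is preserved when $K$ or $\varepsilon$ is enlarged.

**Definition 2.2** *A concept is* permissive *if it contains at least one of the quadrants*

$$O^0:=\{(\gamma,\nu)\mid\gamma<0<\nu\},\qquad O^1:=\{(\gamma,\nu)\mid\nu<0<\gamma\}.$$

**Example 2.3** Weak stationarity is permissive for both classes. So is A-stationarity for MPECs [10], which requires $\gamma\ge0$ or $\nu\ge0$. The concepts $K_C$ and $K_M$ are not permissive. Neither is the much weaker concept obtained from $K_W$ by deleting an arbitrarily thin open sector of each of $O^0$ and $O^1$. $\Diamond$

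By *LICQ* we mean MPEC-LICQ or MPVC-LICQ: the gradients of all those $g_r,G_i,H_i$ that vanish at the given point are linearly independent. Local minimizers are M-stationary if LICQ holds or if all constraint functions are affine [12, Lemmas 3.3 and 4.3].

### 2.2 Models of Computation and Local Search

A *linear problem* is an instance of (1) or (2) in which $f(z)=c^Tz$, all other functions are affine, all data are rational, and $Q:=\{z\mid g_r(z)\le0\ \forall r\}$ is bounded. A rational feasible point $z^0$ is part of the input. So is a bound $L$ on $n$, on $l$, and on the encoding length of each of $c,z^0,G_i,H_i,g_r$. Note that $L$ need not bound $m$.

In the *explicit model*, all $g_r$ are listed. In the *oracle model*, $Q$ is accessible only through a separation oracle. Given $z$, it confirms $z\in Q$ or returns a violated inequality $g_r\le0$. In both models, a linear program over $Q$ with additional explicit constraints can be solved in polynomial time [11, Theorem 6.4.9].

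**Lemma 2.4** *There is a polynomial $q$ with the following property. Consider finitely many linear inequalities in $d$ unknowns, each of encoding length at most $L$. If some point violates each of them by at most $2^{-q(d+L)}$, then the system is solvable.*

**Proof.** The smallest uniform violation is the optimal value of a linear program. Its encoding length is polynomial in $d+L$, whatever the number of inequalities [23, Section 10.2]. $\square$

A *sink* of a function $\psi:\{0,1\}^l\to\{0,\dots,N\}$ is a vertex $v$ with $\psi(v)\le\psi(v\oplus i)$ for all $i$. The problem FLIP asks for a sink of a function given by a Boolean circuit. It is complete for PLS [17]. We call a search problem PLS-hard if FLIP reduces to it in polynomial time, and PLS-complete if the converse reduction exists as well. Randomized methods are required to succeed with probability at least $2/3$.

**Proposition 2.5** *Consider functions $\psi:\{0,1\}^l\to\{0,\dots,2^l\}$ with exactly one sink. Finding the sink requires $\Omega(2^l/l)$ evaluations of $\psi$ for deterministic methods and $\Omega(2^{l/2}/l^2)$ for randomized ones.*

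**Proof.** The randomized bound is due to Aaronson [1], whose hard functions have a unique sink and values in this range. For the deterministic bound, we give a simple form of the adversary argument of Llewellyn, Tovey, and Trick [20]. We may assume that the method evaluates $\psi$ at its output.

The adversary hands out the values $2^l,2^l-1,\dots$ in this order and keeps the set $S$ of unassigned vertices connected. When $v\in S$ is queried, it chooses a largest component $S'$ of $S\setminus\{v\}$, with $S'=\emptyset$ if $S=\{v\}$. It assigns values on the connected set $S\setminus S'$ in order of decreasing distance from $v$ within this set. Then it replaces $S$ by $S'$. Every vertex except the very last one has a neighbour that is assigned later. Hence the method cannot stop before $S$ is empty.

Consider the first moment at which $|S|\le2^{l-1}$, and let $X$ be the set of queries that have fallen into $S$ so far. Each component $C$ of $\{0,1\}^l\setminus X$ has at most $2^{l-1}$ vertices. By the edge isoperimetric inequality for the cube, at least $|C|$ edges leave $C$, and they all end in $X$. Thus $2^l-|X|\le l|X|$. $\square$

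## 3 Upper Bounds

### 3.1 Permissive Concepts

Branch problems are the usual source of A-stationary multipliers [10]. If each pair may change its branch in one direction only, few of them are needed.

**Theorem 3.1** *Let $K$ be permissive. Then a $K$-stationary point of a linear problem can be found by solving at most $l+1$ linear programs.*

**Proof.** The case $O^1\subseteq K$ occurs only for MPECs, where $G$ and $H$ may be interchanged. So let $O^0\subseteq K$. We have $D=D^0\cup D^1$ with $D^1:=\mathbb R_+\times\{0\}$, where $D^0:=\{0\}\times\mathbb R_+$ for MPECs and $D^0:=\mathbb R_-\times\mathbb R_+$ for MPVCs.

For feasible $z$, put $I(z):=\{i\mid G_i(z)\le0\}$. Minimize $f$ over $Q$ subject to $(G_i,H_i)\in D^0$ for $i\in I(z)$ and $(G_i,H_i)\in D^1$ for $i\notin I(z)$. A solution $z'$ exists, is feasible, and satisfies $I(z')\supseteq I(z)$. Starting from $z^0$, we reach $I(z')=I(z)$ after at most $l+1$ such steps.

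Consider the multipliers of the last linear program. For $i\notin I(z)$, we have $G_i(z')>0$ and hence $\gamma_i=0$. For $i\in I(z)$, we have $(\gamma_i,\nu_i)\in K_W$, $\nu_i\ge0$, and $\gamma_iG_i(z')=\nu_iH_i(z')=0$. Since $K_W\cap\{\nu\ge0\}\subseteq K_M\cup O^0$, the point $z'$ is $K$-stationary. $\square$

### 3.2 Rounding and M-Stationarity

For linear data, the passage to the limit in the convergence theorems of [12] can be replaced by one linear program.

**Lemma 3.2** *Let the concept $K$ be a finite union of rational polyhedra. There is a polynomial $p$ such that the following holds for every linear problem, with $\varepsilon_0:=2^{-p(L)}$. Let $z$ be $(K,\varepsilon)$-stationary for some $\varepsilon\le\varepsilon_0$, and let $y_i$ be as in Definition 2.1. Then the polytope*

$$Z:=\{z'\in Q\mid (G_i(z'),H_i(z'))\preceq y_i\ \ \forall i\}$$

*is nonempty, and every minimizer of $f$ over $Z$ is $K$-stationary.*

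**Proof.** By Carathéodory's theorem, we may assume that $I:=\{r\mid\lambda_r>0\}$ has at most $n$ elements. Each $(\gamma_i,\nu_i)$ lies in a rational polyhedron $P_i\subseteq K(y_i)$ from a fixed finite list. Consider the two linear systems

$$\tilde z\in Z,\qquad g_r(\tilde z)=0\quad(r\in I)$$

and

$$c+\sum_{r\in I}\tilde\lambda_r\nabla g_r=\sum_i(\tilde\gamma_i\nabla G_i+\tilde\nu_i\nabla H_i),\qquad\tilde\lambda\ge0,\qquad(\tilde\gamma_i,\tilde\nu_i)\in P_i.$$

The point $z$ and its multipliers satisfy them up to an error $\varepsilon$. Each system has at most $n+2l$ unknowns. For a suitable $p$, both are therefore solvable by Lemma 2.4.

By (4), the functions $\tilde\gamma_iG_i$ and $\tilde\nu_iH_i$ vanish on $Z$. Hence, for all $z'\in Z$,

$$c^T(z'-\tilde z)=-\sum_{r\in I}\tilde\lambda_rg_r(z')\ge0.$$

A minimizer $z'$ thus satisfies $\tilde\lambda_rg_r(z')=0$ for all $r\in I$. By (5), it is feasible, and $(\tilde\gamma_i,\tilde\nu_i)\in K(G_i(z'),H_i(z'))$. $\square$

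The next proof combines the L-shaped relaxed set of Kanzow and Schwartz [18] with the sampling idea of Aldous [3].

**Theorem 3.3** *An M-stationary point of a linear problem can be found deterministically with $O(2^l)$ linear programs, and by a randomized method with an expected number of $O(2^{l/2})$ linear programs. In the explicit model, the task reduces to a problem in PLS.*

**Proof.** Let $t:=\varepsilon_0$ be taken from Lemma 3.2 for $K_M$. For $v\in\{0,1\}^l$, let LP$(v)$ be the problem of minimizing $f$ over $Q$ subject to the sign constraints on $G_i,H_i$ from (1) or (2) and to

$$H_i(z)\le t\quad\text{if }v_i=1,\qquad G_i(z)\le t\quad\text{if }v_i=0.\tag{6}$$

Let $V(v)\in\mathbb Q\cup\{+\infty\}$ be its optimal value. The point $z^0$ provides a vertex $v^0$ with finite value. If $V(v)$ is finite, compute a solution $z(v)$, and define $v^+$ by putting $v_i^+=1$ exactly if $H_i(z(v))\le G_i(z(v))$. Then $z(v)$ is feasible for LP$(v^+)$, so $V(v^+)\le V(v)$.

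Suppose that equality holds. Then $z(v)$ solves LP$(v^+)$. We claim that the multipliers of this program make $z(v)$ a $(K_M,t)$-stationary point. The sign constraints and (6) give $y_i\in D$. If the $i$th constraint (6) has a multiplier $\mu>0$, then $\min\{G_i,H_i\}=t$ at $z(v)$, so the sign constraints of this pair are inactive. Thus $(\gamma_i,\nu_i)=(0,-\mu)$ with $y_i\in\mathbb R_+\times\{0\}$, or $(\gamma_i,\nu_i)=(-\mu,0)$ with $y_i\in\{0\}\times\mathbb R_+$. If $\mu=0$, only the sign constraints contribute. In every case, $(\gamma_i,\nu_i)\in K_M(y_i)$. Lemma 3.2 now gives an M-stationary point.

It remains to find $v$ with $V(v^+)=V(v)<\infty$. In the explicit model, this is a problem in PLS. Iterating $v\mapsto v^+$ from $v^0$ solves it in at most $2^l$ steps. Alternatively, sample $k:=\lceil2^{l/2}\rceil$ vertices uniformly, and start from the best among these and $v^0$. The expected number of vertices with a strictly smaller value is at most $2^l/(k+1)$. This bounds the expected number of improving steps. $\square$

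## 4 Lower Bounds

Throughout this section, $K$ is a concept that is not permissive. Since $K$ is closed, there are rational points

$$p^0=(-\beta_0,\alpha_0)\in O^0,\qquad p^1=(\alpha_1,-\beta_1)\in O^1$$

that lie in open squares with rational corners disjoint from $K$. Removing these squares from $K_W$ gives a concept $K^*\supseteq K$ to which Lemma 3.2 applies. Fix an integer $\kappa$ with $\alpha_s,\beta_s\in[1/\kappa,\kappa]$ for $s=0,1$.

### 4.1 A Family of Hard Problems

Let $\psi:\{0,1\}^l\to\{0,\dots,N\}$ with $l\ge2$ and $N\ge1$. If $v$ is not a sink, let $i(v)$ be the smallest index $i$ that minimizes $\psi(v\oplus i)$. We call $v\oplus i(v)$ the *successor* of $v$. An edge of the cube is *open* if it joins a vertex to its successor, and *closed* otherwise. For a sink $v$, the condition $k\ne i(v)$ is understood to hold for all $k$.

The variables are $z=(x,\tau)\in\mathbb R^{2l}\times\mathbb R$, and

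$$f(z):=\tau,\qquad G_k(z):=x_{k,1},\qquad H_k(z):=x_{k,0}.$$

For a vertex $v$, we use the abbreviations

$$a_k^v:=x_{k,v_k},\qquad b_k^v:=x_{k,1-v_k},\qquad m_k:=x_{k,0}+x_{k,1}.$$

On the branch belonging to $v$, only the coordinates $a_k^v$ can be positive. Choose

$$R:=3\kappa^2(N+1),\qquad\text{an integer }\Gamma\ge25\kappa R,\qquad\delta:=\frac1{5l\Gamma},$$

and define the affine functions

$$F_v(x):=\begin{cases}3\kappa\psi(v)+\alpha_{v_i}a_i^v-\beta_{v_i}b_i^v-\Gamma\sum_{k\ne i}b_k^v,&\text{if }v\text{ is not a sink and }i=i(v),\\[1mm] 3\kappa\psi(v)-\frac1{2lR}\sum_ka_k^v-\Gamma\sum_kb_k^v,&\text{if }v\text{ is a sink.}\end{cases}$$

Let $Q_\psi$ be the polytope given by

$$-\delta\le x_{k,s}\le2R\quad\forall k,s,\qquad-2\le\tau\le3\kappa R,\tag{7}$$

$$m_j+m_k\ge1\quad\forall j\ne k,\tag{8}$$

$$m_j+\Gamma\sum_{k\ne j}b_k^v\ge1\quad\text{for all closed edges }\{v,v\oplus j\},\tag{9}$$

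$$F_v(x)\le\tau\quad\forall v\in\{0,1\}^l.\tag{10}$$

We denote the resulting MPEC or MPVC by $P_\psi$. The same polytope serves for both classes. The constraints (8) allow at most one biactive pair, and (9) blocks the passage between two branches along a closed edge. The function $F_v$ drives a point on branch $v$ towards the branch of its successor.

If $0\le x\le2R$, then $F_v(x)\le3\kappa N+2\kappa R\le3\kappa R$ for all $v$. Hence the point $z^0$ with $x_{k,0}=2R$, $x_{k,1}=0$, and $\tau=3\kappa R$ is feasible for every $\psi$.

To each vertex $v$ we attach a reference point $z^v=(x^v,\tau^v)$ with $b_k^v=0$ for all $k$ and $\tau^v:=F_v(x^v)$.

- If $v$ is a sink, put $a_k^v=2R$ for all $k$. Then $\tau^v=3\kappa\psi(v)-1$.
- Otherwise, let $w$ be the successor of $v$. Put $a^v_{i(v)}=0$, put $a^v_{i(w)}=2$ if $w$ is not a sink, and put $a_k^v=R$ for all remaining $k$. Then $\tau^v=3\kappa\psi(v)$.

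This is well defined because $\psi(w)<\psi(v)$ implies $i(w)\ne i(v)$.

**Lemma 4.1** *At $z^v$, all inequalities (7)–(10) hold with slack at least $1$, except for the bounds on $x$ and the inequality $F_v\le\tau$.*

**Proof.** The claim for the bounds on $\tau$ follows from $-1\le\tau^v\le3\kappa N$. We have $x^v\ge0$, and $m_k\ge2$ for $k\ne i(v)$. This settles (8), and also (9) for $j\ne i(v)$. A closed edge $\{u,u\oplus j\}$ with $j=i(v)$ does not contain $v$. Hence $u_k\ne v_k$ for some $k\ne j$, and $b_k^u=a_k^v\ge2$ settles this case, too.

Now let $u\ne v$ and $E:=\{k\ne i(v)\mid u_k\ne v_k\}$. We have to show $F_u(x^v)\le\tau^v-1$.

*Case 1: $E=\emptyset$.* Then $u$ is the successor $w$ of $v$. Therefore $F_w(x^v)\le3\kappa\psi(w)+2\kappa\le\tau^v-\kappa$.

*Case 2: $E$ contains an index $k\ne i(u)$.* Then $b_k^u\ge2$, so $F_u(x^v)\le3\kappa R-2\Gamma\le-2$.

*Case 3: $E=\{k\}$ with $k=i(u)$.* Here $a_k^u=0$ and $b_k^u=a_k^v$. If $a_k^v\ge R$, then $F_u(x^v)\le3\kappa N-R/\kappa\le-3$. Otherwise, $v$ has a successor $w$ with $k=i(w)$, and $u$ equals $w\oplus k$ or $v\oplus k$. Both are impossible. If $u=w\oplus k$, then $u$ and $w$ would be successors of each other. If $u=v\oplus k$, then $v$ is the successor of $u$. But $w\oplus k$ is also a neighbour of $u$, and $\psi(w\oplus k)<\psi(w)<\psi(v)$. This contradicts the choice of $i(u)$ as a direction of steepest descent. $\square$

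The following result is the core of the construction.

**Lemma 4.2** *Let $z$ be a weakly stationary point of $P_\psi$, with any corresponding multipliers. Then $z=z^v$ for a sink $v$, or there is a biactive index $i$ with $(\gamma_i,\nu_i)\in\{p^0,p^1\}$.*

**Proof.** Write $z=(x,\tau)$. We first find a vertex $v$ with

$$b_k^v(x)\le0\quad\forall k,\qquad a_k^v(x)>0\quad\forall k\ne i(v).\tag{11}$$

Each pair has at most one positive entry, so some vertex $u$ satisfies $b_k^u(x)\le0$ for all $k$. If all $a_k^u(x)$ are positive, take $v:=u$. Otherwise, $a_j^u(x)\le0$ for some $j$, and $j$ is unique by (8). The edge $\{u,u\oplus j\}$ is open, since (9) would be violated if it were closed. Take for $v$ its endpoint with $i(v)=j$.

Let $J$ be the set of coordinates in which $x$ is nonpositive. By (11), $x^v$ vanishes on $J$. Let $\bar x$ agree with $x$ on $J$ and with $x^v$ elsewhere, and put $\bar\tau:=F_v(\bar x)$ and $\bar z:=(\bar x,\bar\tau)$. Then $\|\bar x-x^v\|\le\delta$. All coefficients of $x$ in (7)–(10) have modulus at most $\Gamma$, so each constraint function changes by at most $4l\Gamma\delta<1$ between $z^v$ and $\bar z$. By Lemma 4.1, $\bar z\in Q_\psi$, and only $F_v\le\tau$ and the bounds on $x$ can be active at $\bar z$.

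The coordinates $b_k^v$ are the same in $x$ and $\bar x$. If $v$ is a sink, then $a_k^v(\bar x)=2R\ge a_k^v(x)$ for all $k$. Otherwise, $a_i^v(\bar x)=\min\{a_i^v(x),0\}$ for $i=i(v)$. In both cases,

$$\bar\tau=F_v(\bar x)\le F_v(x)\le\tau.\tag{12}$$

Collect the multipliers $\gamma_k,\nu_k$ in a vector $\pi\in\mathbb R^{2l}$ indexed like $x$. By (4), $\pi$ vanishes outside $J$. Multiplying the stationarity equation by $\bar z-z$ therefore yields

$$(\bar\tau-\tau)+\sum_r\lambda_rg_r(\bar z)=0.$$

All terms are nonpositive, so all of them vanish. Thus equality holds throughout (12), and only constraints that are active at $\bar z$ have nonzero multipliers. The $\tau$-component of the stationarity equation shows that $F_v\le\tau$ has the multiplier $1$. Its $x$-components read

$$\pi=\nabla F_v+\lambda^{\rm up}-\lambda^{\rm low},\tag{13}$$

where $\lambda^{\rm up},\lambda^{\rm low}\ge0$ belong to the bounds on $x$.

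In each coordinate $b_k^v$, the upper bound is inactive and $F_v$ has a negative coefficient. Hence this component of $\pi$ is negative, and (4) gives $b_k^v(x)=0$.

If $v$ is a sink, equality in (12) forces $a_k^v(x)=2R$ for all $k$, so $z=z^v$. Otherwise, it forces $a_i^v(x)\le0$ for $i=i(v)$. A negative value could occur only for an MPVC with $G_i(z)<0=H_i(z)$. This would require $\nu_i\ge0$, whereas $\nu_i$ is the negative component of $\pi$ in the coordinate $b_i^v$. Hence $i$ is biactive. No bound is active for this pair, and (13) gives $(\gamma_i,\nu_i)=p^{v_i}$. $\square$

**Corollary 4.3** *Every $K^*$-stationary point of $P_\psi$ equals $z^v$ for a sink $v$. If $\psi$ has only one sink, then the global minimizer is the only $K$-stationary point.*

**Proof.** We have $p^0,p^1\notin K^*$. Moreover, a global minimizer exists and is M-stationary. $\square$

For any point $z$, define the vertex $u(z)$ by putting $u(z)_k=1$ exactly if $x_{k,1}>x_{k,0}$.

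**Corollary 4.4** *Let $\varepsilon_0$ be given by Lemma 3.2 for $K^*$. If $z$ is $(K,\varepsilon)$-stationary for $P_\psi$ with $\varepsilon\le\varepsilon_0$, then $v:=u(z)$ is a sink, and $a_k^v(x)>\varepsilon\ge b_k^v(x)$ for all $k$.*

**Proof.** By Lemma 3.2 and Corollary 4.3, the polytope $Z$ contains $z^v$ for some sink $v$. Hence the entry of $y_k$ that corresponds to $a_k^v$ is positive. Since $y_k\in D$, its other entry is not. This gives the inequalities, and they imply $v=u(z)$. $\square$

### 4.2 Access to the Polytope

We first show that one oracle call reveals little about $\psi$. Write all inequalities in the form $g_r\le0$. Let $\omega(z)$ be the maximum of the functions $g_r(z)$ from (7) and (8), which do not depend on $\psi$.

**Lemma 4.5** *Let $\omega(z)\le\delta$. With at most $(l+1)^2$ evaluations of $\psi$, one can write down a list of inequalities from (9) and (10) such that all other inequalities from (9) and (10) satisfy $g_r(z)\le-2$.*

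**Proof.** Put $u:=u(z)$ and $\mu_k:=\max\{x_{k,0},x_{k,1}\}$, and let $i$ minimize $\mu_i$. For $k\ne i$, we have $4\mu_k\ge m_i+m_k\ge1-\delta$, so $\mu_k\ge1/5$.

Each $g_r$ in (9) or (10) belongs to a vertex $v$ and contains the term $-\Gamma b_k^v$ for all $k$, with at most one exception $j$. Suppose that $v_k\ne u_k$ for some $k\notin\{i,j\}$. Then $b_k^v=\mu_k$. Since $-2\delta\le x\le2R+\delta$ and $\tau\ge-2-\delta$, we obtain

$$g_r(z)\le3\kappa R+3-\Gamma/5\le-2.$$

For the remaining inequalities, $v$ (and $v\oplus j$, if there is an exception $j$) has distance at most $1$ from $u$ or $u\oplus i$. Whether such a vertex is a sink, and which successor it has, is determined by $\psi$ within distance $2$ of $u$ and $u\oplus i$. These are at most $l^2+l+2\le(l+1)^2$ values. $\square$

For the explicit model, the exponentially many inequalities must be replaced by a short system. We combine the standard linear encoding of Boolean circuits with one round of lift-and-project [4].

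**Lemma 4.6** *Let $\psi$ be given by a Boolean circuit. In polynomial time, one can choose $\Gamma$ and construct an explicit linear problem $\hat P_\psi$ in variables $(z,\zeta)$, with the same $f,G_k,H_k$, such that the $z$-part of every $K^*$-stationary point of $\hat P_\psi$ is $K^*$-stationary for $P_\psi$. Consequently, Corollary 4.4 also holds for $\hat P_\psi$, with the constant $\varepsilon_0$ of that problem.*

**Proof.** We group (9) and (10) into $O(l)$ families according to their type, the exceptional index $j$, and the bit $v_j$. The sinks form one family. Each family can be written as

$$g_v(z):=e(v)^T(1,z)-\Gamma\sum_{k\in S}b_k^v\le0\qquad\forall v\in\{0,1\}^S,\tag{14}$$

where $S$ omits at most one index. If $v$ contributes no inequality to the family, we put $e(v)^T(1,z):=-1$, which is redundant by (7). The map $e$ does not depend on $\Gamma$. It is a linear function of the output bits of a circuit of polynomial size with NAND gates. Fix one family.

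Take variables $\xi_k\in[0,1]$, $k\in S$, for the inputs. For each gate with inputs $w',w''$, take a variable $w\in[0,1]$ subject to

$$w\ge1-w',\qquad w\ge1-w'',\qquad w\le2-w'-w''.$$

This defines a polytope $Y_0$ on which $e$ is a linear function. A Boolean input $\xi=v$ determines exactly one point of $Y_0$, and there $e$ has the value $e(v)$. Put

$$Y:=\bigcap_{i\in S}\operatorname{conv}\big((Y_0\cap\{\xi_i=0\})\cup(Y_0\cap\{\xi_i=1\})\big).$$

The set $Y$ contains all points of $Y_0$ with Boolean input. A point of $Y$ with at most one fractional input is a convex combination of such points. Moreover, $Y$ is the projection of an explicit polytope $\hat Y$ of polynomial encoding length [4]. Define

$$\hat g(z):=\max_{\hat Y}\Big\{e^T(1,z)-\Gamma\sum_{k\in S}\big(\xi_kx_{k,0}+(1-\xi_k)x_{k,1}\big)\Big\}.\tag{15}$$

Clearly, $\hat g\ge\max_vg_v$.

Let $\Delta$ bound the denominators of the vertices of $\hat Y$, and let $B\ge1$ bound $|e^T(1,z)|$ on $\hat Y$ for $\|z\|\le3\kappa R$. Such bounds can be computed in polynomial time and do not depend on $\Gamma$. Choose $\Gamma\ge25\kappa R$ such that $\Gamma\ge10\Delta B$ for every family. Let $U$ be the open set of all $z$ for which there is an index $i$ with

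$$|x_{k,0}-x_{k,1}|>1/5\qquad\forall k\ne i.$$

By (8), $U$ contains the feasible set of $P_\psi$.

Let $z\in U$ satisfy (7), and put $u:=u(z)$. The sum in (15) equals

$$\sum_{k\in S}b_k^u+\sum_{k\in S}|\xi_k-u_k|\,|x_{k,0}-x_{k,1}|.$$

At a vertex of $\hat Y$ with $\xi_k\ne u_k$ for some $k\ne i$, the second sum exceeds $1/(5\Delta)$. Since $\Gamma/(5\Delta)\ge2B$, such a vertex is worse than the point with input $u$. An optimal vertex therefore has at most one fractional input. This proves $\hat g(z)=\max_vg_v(z)$.

Replace each family (14) by $\hat g\le0$, and keep (7) and (8). The resulting polytope $Q'\subseteq Q_\psi$ coincides with $Q_\psi$ on $U$. Hence it gives the same feasible set, and the same normal cones at feasible points.

The objective of the linear program (15) depends affinely on $z$. By duality, $\hat g(z)\le0$ is thus equivalent to the solvability of an explicit linear system in $z$ and dual variables $\zeta$. Basic dual solutions are bounded, uniformly for $z$ in (7), by a number with polynomially many bits. Adding this bound gives an explicit polytope $\hat Q$ with projection $Q'$, which defines $\hat P_\psi$. A feasible point is obtained from $z^0$ by linear programming.

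Finally, $f,G_k,H_k$ do not depend on $\zeta$. In the stationarity equation of $\hat P_\psi$, the vector $\sum_r\lambda_r\nabla g_r$ is therefore a normal to $\hat Q$ with zero $\zeta$-part. Its $z$-part is normal to $Q'$ and hence to $Q_\psi$. So $z$ is stationary for $P_\psi$ with the same $\gamma,\nu$. The proof of Corollary 4.4 now applies without change. $\square$

### 4.3 The Dichotomy

**Theorem 4.7** *Let $K$ be any concept for MPECs or for MPVCs. Consider the task of finding a $K$-stationary point of a linear problem with bounded $Q$ and a given feasible point. If $K$ is permissive, the task can be solved in polynomial time in both models. If $K$ is not permissive, the following statements hold.*

*(a) In the oracle model, deterministic methods need $\Omega(2^l/l^3)$ calls in the worst case, and $2^l\operatorname{poly}(L)$ calls suffice.*

*(b) In the oracle model, randomized methods need $\Omega(2^{l/2}/l^4)$ calls in the worst case, and $2^{l/2}\operatorname{poly}(L)$ calls suffice.*

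*(c) In the explicit model, the task is PLS-complete. It remains so for problems that satisfy LICQ at every feasible point.*

*The lower bounds in (a) and (b) hold for problems with $n=2l+1$ and $L=O(l^2)$ in which every feasible point has at most one biactive pair and the global minimizer is the only $K$-stationary point.*

**Proof.** Since $K_M\subseteq K$, all upper bounds follow from Theorems 3.1 and 3.3.

(a), (b) Consider $P_\psi$ for the functions in Proposition 2.5, with $N=2^l$ and $\Gamma=25\kappa R$. These problems have the stated properties by (8) and Corollary 4.3. Their explicitly given data do not depend on $\psi$. Let the oracle return the first violated inequality in a fixed order that begins with (7) and (8). By Lemma 4.5, one call can be simulated with at most $(l+1)^2$ evaluations of $\psi$. A $K$-stationary point $z$ yields the sink $u(z)$, so Proposition 2.5 gives both bounds.

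(c) Lemma 4.6 reduces FLIP to our task. To obtain LICQ, write the polytope of $\hat P_\psi$ as $A_r\hat z\le d_r$, $r=1,\dots,m$, with integer data, and let $\varepsilon_0$ belong to this description. By Cramer's rule, every minimal linear dependence among the rows $A_r$ and the unit vectors can be written with integer coefficients of modulus at most $\Xi$, where $\Xi$ is computable in polynomial time. Choose an integer $k>\max\{\Xi,1/\varepsilon_0\}$ of polynomial encoding length, put $\sigma:=1/k$, and replace $d_r$ by $d_r+\sigma^r$. The new set is a polytope, and the given point remains feasible.

Suppose that LICQ fails at a feasible point $\hat z$, and take a minimal dependence of the above form. The functions $G_i,H_i$ are distinct coordinates, so the coefficients $\theta_r$ of the active rows are not all zero. Multiplying the dependence by $\hat z$ gives

$$\sum_r\theta_r(d_r+\sigma^r)=0.$$

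By the rational root theorem, $k$ divides the last nonzero $\theta_r$. This contradicts $k>\Xi$.

By (5), every $K$-stationary point of the perturbed problem is $(K,\sigma)$-stationary for $\hat P_\psi$. Hence it yields a sink by Lemma 4.6. $\square$

## 5 Smooth Data and Local Regularization

The oracle lower bounds do not depend on exact solutions, on degeneracy, or on a large number of constraints.

**Theorem 5.1** *Let $K$ be a concept that is not permissive, and let $f,G_k,H_k$ be the coordinate functions from Section 4.1. For each $l\ge2$, there are a tolerance $\varepsilon\ge2^{-\operatorname{poly}(l)}$ and a finite family of convex $C^\infty$ functions $g:\mathbb R^{2l+1}\to\mathbb R$ such that the problems (1) or (2) with the single ordinary constraint $g(z)\le0$ have the following properties.*

*(a) Their feasible sets are compact, have a known point in common, and satisfy LICQ everywhere.*

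*(b) Finding a $(K,\varepsilon)$-stationary point requires, in the worst case, $\Omega(2^l/l^3)$ queries for deterministic and $\Omega(2^{l/2}/l^4)$ queries for randomized methods. Here a query returns $g$ and all its derivatives at one point.*

**Proof.** Take $P_\psi$ as in the proof of Theorem 4.7 (a), and put $\varepsilon:=\frac12\min\{\varepsilon_0,\delta\}$. If $\omega(z)\ge\delta/2$, then $\|z\|\le3\kappa R+\omega(z)$. Hence there is a number $\Lambda$ with $1\le\Lambda\le2^{O(l)}$, independent of $\psi$, such that $g_r(z)\le\Lambda\omega(z)$ for all these $z$ and all $r$. Define

$$h(z):=\max\big\{-1,\ \Lambda\omega(z),\ \max\{g_r(z)\mid g_r\text{ from (9), (10)}\}\big\}.$$

This is a maximum of affine pieces. Choose $\rho>0$, independent of $\psi$, such that each piece changes by at most $\varepsilon/4$ over a distance $\rho$. Let $\tilde h$ be the convolution of $h$ with a smooth probability density supported in the ball of radius $\rho$. Then $\tilde h$ is convex and smooth, and $|\tilde h-h|\le\varepsilon/4$. Put $g:=\tilde h-\eta$ with $\eta\in(\varepsilon/4,\varepsilon/2)$.

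(a) The set $\{g\le0\}$ is bounded and contains $Q_\psi$, hence $z^0$. If LICQ fails at $z$, then $g(z)=0$, and $\nabla g(z)$ is supported on the set $J$ of vanishing coordinates of $x$. By convexity, $\eta$ is then the minimum of $\tilde h$ on the subspace $\{x_J=0\}$. There are only finitely many pairs $(\psi,J)$, so we can choose $\eta$ different from all these minima.

(b) Let $z$ be $(K,\varepsilon)$-stationary for the smooth problem. Then $h(z)\le2\varepsilon$, and so $g_r(z)\le2\varepsilon$ for all $r$. If $g$ has a positive multiplier, then $h(z)\ge-\varepsilon$. The gradient $\nabla g(z)$ is a convex combination of gradients of pieces that are maximal somewhere within distance $\rho$ of $z$. Each such piece has a value of at least $h(z)-\varepsilon/2\ge-2\varepsilon$ at $z$. Thus $\nabla g(z)$ is a nonnegative combination of gradients $\nabla g_r$ with $g_r(z)\ge-2\varepsilon$. It follows that $z$ is $(K,2\varepsilon)$-stationary for $P_\psi$, and $u(z)$ is a sink by Corollary 4.4.

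The answer to a query at a point $z$ is determined by $h$ on the ball of radius $2\rho$ around $z$. If $\omega(z)>\delta$, then $\omega\ge\delta/2$ on this ball, so $h=\Lambda\omega$ there. Otherwise, the inequalities omitted in Lemma 4.5 stay below $-1$ on the ball and do not affect $h$. In both cases, $(l+1)^2$ values of $\psi$ suffice, and Proposition 2.5 applies. $\square$

We finally return to the local regularization from [24, 12]. It uses a twice continuously differentiable function $\varphi(\cdot;t)$ with $\varphi(a;t)=|a|$ for $|a|\ge t$. For $|a|<t$, this function satisfies $|a|<\varphi(a;t)\le t$ and $|\varphi'(a;t)|<1$, cf. [12, Definition 2.2 and Lemma 4.4]. The regularized program NLP$(t)$ keeps the sign constraints of (1) or (2) and replaces each product constraint by

$$\Phi_i(z):=G_i(z)+H_i(z)-\varphi\big(G_i(z)-H_i(z);t\big)\le0.$$

**Lemma 5.2** *Every KKT point of NLP$(t)$ is $(K_C,t)$-stationary.*

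**Proof.** Let $\mu_i^G,\mu_i^H,\mu_i\ge0$ be the multipliers of the sign constraints and of $\Phi_i\le0$, with $\mu_i^G:=0$ for MPVCs. Then (3) holds with zero residual for

$$(\gamma_i,\nu_i):=(\mu_i^G,\mu_i^H)-\mu_i(1-\varphi',1+\varphi').$$

If $(G_i,H_i)\notin D$, both entries are positive. Then $\Phi_i\le0$ implies $|G_i-H_i|<t$ and $G_i+H_i\le t$. Hence $y_i=0$ and $\gamma_i,\nu_i\le0$, so $(\gamma_i,\nu_i)\in K_C$.

If $(G_i,H_i)\in D$, then $\Phi_i=0$ holds only if one entry is zero and the other is at least $t$. In that case, $\mu_i$ affects only the multiplier of the vanishing entry. Hence $(\gamma_i,\nu_i)\in K_M(G_i,H_i)$, and (5) completes the proof. $\square$

**Corollary 5.3** *Consider the task of finding a point within distance $t$ of a KKT point of NLP$(t)$, for MPECs or for MPVCs.*

*(a) The task is PLS-hard for explicit linear problems, with $t$ given in binary as part of the input.*

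*(b) For the problems of Theorem 5.1 with $K=K_C$ and any $t\in(0,\varepsilon/2]$, the task requires the numbers of queries stated there.*

*KKT points exist in all instances used for these bounds.*

**Proof.** Take $K=K_C$. In (a), use $\hat P_\psi$ with $t:=\varepsilon_0/3$. In both cases, Lemma 5.2 and Corollary 4.4, applied through Lemma 4.6 or the proof of Theorem 5.1, show that a KKT point satisfies $a_k^v>3t$ for a sink $v$ and all $k$. Feasibility for NLP$(t)$ then gives $b_k^v\le0$. Hence $u(z')=v$ for every $z'$ within distance $t$, and the lower bounds follow as before.

A global minimizer of the unregularized problem is M-stationary. By the same argument, each of its pairs has an entry larger than $3t$. Its multipliers can therefore be written in the form used in Lemma 5.2, so it is a KKT point of NLP$(t)$. $\square$

It is observed in [12] that the local regularization need not drive $t$ to zero at a strictly complementary solution. The above proof shows that our instances are of this favourable kind. All their difficulty lies in a single subproblem.

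## 6 Final Remarks

For linear data and a given feasible point, the cost of a stationarity concept is decided by the biactive multipliers with opposite signs. Admitting a whole quadrant of them leads to a polynomial method. Every other concept in the sense of Definition 2.1 is as hard as local search on the $l$-dimensional cube. The multipliers with two negative entries, which distinguish C- from M-stationarity, play no role in this classification.

These are worst-case results. The instances have exponentially large coefficients, and the tolerances are exponentially small, although both have polynomial encoding length. Bounds that are polynomial in $1/\varepsilon$ and in Lipschitz constants are therefore not excluded. The lower bounds also do not apply to methods that may stop at a point which is far from feasible.

Our construction uses ordinary constraints that couple different pairs. We do not know the exact oracle complexity of C-stationarity when a convex function is minimized subject to bounds and complementarity conditions on the variables alone.
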